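# SHARP HARDNESS OF OPTIMIZING NONADAPTIVE GROUP TESTS FOR ARBITRARY JOINT PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a polynomial-time designer of noiseless, nonadaptive group tests can be sure to gain from knowing the joint prior distribution of the positives. There are $n$ objects and at most $j=n^{\theta+o(1)}$ positives, with $0<\theta<1$ fixed. Our lower bounds concern the worst case over priors and assume NP ≠ RP. A random constant-weight design, which ignores the prior, reduces the expected number of unresolved negatives to one with $(1+o(1))j\log n/(\log 2)^2$ tests. We prove that no polynomial-time algorithm can always save a fixed fraction of these tests, even when the prior is an explicit list of sets for which some $j^\beta$ tests leave no negative unresolved. Here $\beta<1$ depends on $\theta$ and on the fraction, and it can be made arbitrarily small by taking $\theta$ small. We also find the exact constant for identification by computationally unrestricted decoders. For every fixed $0<\beta<1$, if $j^\beta$ tests suffice for a prior, then a random design of $(\beta+\epsilon)j\log j/(\log 2)^2$ tests suffices. The coefficient $\beta-\epsilon$ cannot be guaranteed in polynomial time, even for explicit mixtures of product distributions.

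**Key words.** group testing, experimental design, correlated priors, hardness of approximation, constant-weight designs

**AMS subject classifications.** 60C05, 62K05, 68Q17, 94B99

## 1. Introduction

A group test reports whether a chosen set of objects contains a positive, and a nonadaptive design fixes all of its tests before any outcome is seen. Prior knowledge can shorten a design enormously. Suppose that $n$ objects fall into known families of size $j$, and that the positives form exactly one family. Then $O(\log n)$ tests find them, whereas a uniformly distributed set of $j$ positives needs at least $j\log_2(n/j)$.

Bruno, Sun, and Torney [3] optimized random incidence designs for priors that are uniform within the parts of a partition. Their criterion was the expected number of unresolved negatives, that is, of negatives occurring only in positive tests. They closed by asking which nonadaptive designs are optimum for an arbitrary joint distribution of the positives. The threshold for identifying a uniformly distributed set is now known [6], and there are bounds for independent heterogeneous priors [15] and for structured ones [10, 14]; see also [2]. For an arbitrary prior, a usable answer must be a procedure that reads the prior and constructs a design in reasonable time.

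We determine the number of tests that such a procedure can guarantee, including its leading constant, assuming NP ≠ RP and $j=n^{\theta+o(1)}$. Write $c=(\log 2)^2$. Under the criterion of [3], with a target of one unresolved negative on average, the answer is $(j/c)\log n$. This is the number used by a random design that ignores the prior. It cannot be improved even under the promise that a polynomially smaller design exists (Theorem 1 and Corollary 1). For identification by an unrestricted decoder, under the promise that $v_0=j^\beta$ tests suffice with $0<\beta<1$, the answer is $(j/c)\log v_0$. Again a random design attains it (Theorems 2 and 3). These are analogues for group testing of Håstad's theorems that a random assignment cannot be efficiently improved upon [12].

The closest earlier results are the following. Gonen, Langberg, and Sprintson [10] proved that minimizing the number of tests for a given set system is NP-hard, and gave conditional evidence against approximation within $1+\epsilon$. Finster et al. [9] proved NP-hardness, and found constant-factor approximations, for maximizing the expected weight of cleared objects under independent priors. Resolving every negative of every listed set is a biclique cover problem, which Chalermsook et al. [5] showed to be hard to approximate within the power $1-\epsilon$ of the number of vertices. That bound loses a polynomial factor and concerns complete covers. None of these results excludes an efficient method that halves the random design whenever a much smaller design exists.

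Our reduction has two parts. The first turns a graph into a prior with many negatives that large tests can seldom clear unless the graph has large independent sets. The second adds further positives, which a suitable design can avoid cheaply but which look uniformly scattered to any one test. This removes the polynomial loss and yields the constant $c$. We use the coloring theorem of Feige and Kilian [7], a graph product argument from [5], and the correlation argument of Mézard and Toninelli [16], as developed for disguised objects in [1, 6].

## 2. Particulars of the priors, designs, and criteria

Logarithms are natural unless a base is shown, and $[Y]=\{1,\dots,Y\}$. The constants $\epsilon,\theta,\beta,\gamma,\eta$ are fixed rationals. Inequalities between growing quantities are asserted for sufficiently large instances.

A *design* is a list of $v$ subsets of the objects, called tests. If $S$ is the set of positives, a test is positive exactly when it meets $S$. An object outside $S$ is *unresolved* if it lies in no negative test, and $\tilde N$ counts these objects. A design *resolves* $S$ if $\tilde N=0$, in which case the outcomes identify $S$.

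Priors are presented in one of two ways.

- A *listed prior* is the uniform distribution on an explicit list of $j$-element sets, with repetitions allowed.
- A *mixed prior* is given by an explicit list of pairs $(C,I)$ of disjoint sets with $|C|+|I|\le j$. A pair is drawn uniformly, and $S$ is the union of $C$ and a uniformly random subset of $I$.

Our benchmark is a *constant-weight design*, a standard variant of those in [13, 16]. It has $\Delta$ rounds of $Q=\lceil j/\log 2\rceil+1$ tests. In each round every object joins one test, uniformly and independently. An object's test avoids $j$ other specified objects with probability $(1-1/Q)^j\ge e^{-j/(Q-1)}\ge 1/2$. Thus, averaging over the design, every prior with at most $j$ positives has

$$\mathbb E(\tilde N)\le n2^{-\Delta}=n\exp\{-(1-o(1))cv/j\},\qquad v=Q\Delta,\quad j\to\infty. \tag{1}$$

Two elementary facts will be used.

**(F1)** If one design resolves $S$ and another resolves $S'$, the pairwise intersections of their tests resolve $S\cup S'$.

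**(F2)** Given a partition into $Y\ge2$ classes, there are $O(d^2\log Y)$ unions of classes that resolve every union of at most $d$ classes.

For (F2), put each class in each test with probability $1/(d+1)$ and take a union bound.

We call a problem *hard* if a randomized polynomial-time algorithm solving it with probability $2/3$ would imply NP = RP. Our reductions are randomized and fail with probability $o(1)$. We quote two results.

**PROPOSITION 1** (Feige and Kilian [7]; see also [17]). *For every $\eta>0$, it is hard to distinguish $m$-vertex graphs of chromatic number at most $m^\eta$ from those of independence number at most $m^\eta$.*

**PROPOSITION 2** (Harris [11]; Finner [8]). *Consider finitely many independent binary variables. The probability of an intersection of increasing events is at least the product of their probabilities. If each variable is an argument of at most $R$ of the nonnegative functions $\Phi_g$, then*
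$$\mathbb E\prod_g\Phi_g\le\prod_g(\mathbb E\,\Phi_g^R)^{1/R}.$$

## 3. The minimum of $\mathbb E(\tilde N)$ for listed priors

In this section we show that the exponent in (1) cannot be efficiently improved. Two lemmas prepare the reduction. The first follows the method of [5].

Let $\Gamma$ be a graph with vertex set $V$, where $|V|=m$, and with neighborhoods $N(a)$. Call $\Gamma$ *uncolorable* if its independence number is at most $m^\eta$. Call it *colorable* if its chromatic number is at most $m^\eta$ and it has a family $\mathcal A$ of at most $m^\eta$ vertex sets with the following property: whenever $u\notin N(a)$, including $u=a$, some member of $\mathcal A$ contains $u$ and misses $N(a)$.

**LEMMA 1.** *For every $\eta>0$, it is hard to distinguish colorable from uncolorable graphs.*

*Proof.* Take a graph $G$ on $m_0$ vertices from Proposition 1, with $\eta/3$ in place of $\eta$, and fix an integer $s>3/\eta$. The vertices of $\Gamma$ are the $m=m_0^s$ sequences of $s$ vertices of $G$. Two sequences are adjacent if their entries at the first disagreement are adjacent. The independence number of this lexicographic power is the $s$th power of that of $G$.

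Suppose that $G$ is properly colored with $q\le m_0^{\eta/3}$ colors. Sequences of colors then color $\Gamma$ properly. Put the color classes in $\mathcal A$; they handle $u=a$.

Otherwise, let $u\notin N(a)$ first differ from $a$ at position $p$. Put in $\mathcal A$ the set of sequences that have the same colors as $a$ before position $p$ and have entry $u_p$ at $p$. This set contains $u$. At its first disagreement with $a$, any member has either the same color as $a$ or the nonadjacent entry $u_p$. So the set misses $N(a)$. Finally, $|\mathcal A|\le q^s+sq^{s-1}m_0\le m^\eta$. ∎

From now on $0<\gamma\le1/10$, $\eta=\gamma/4$, and $K=\lceil2/\gamma\rceil$.

**DEFINITION.** A *core* for $\Gamma$, on a set $X$ of $\nu$ objects, is an efficiently samplable distribution of pairs $(P,D)$ of disjoint subsets of $X$, with $|P|\le m^{1+2\gamma}$ and $|D|=d$. A *suspect* $i$ is drawn uniformly from $D$. We require that $i$ be uniformly distributed over $X$, and that the following hold.

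**(C1)** If $\Gamma$ is colorable, one design of at most $m^{3\gamma}$ tests resolves every $P$.

**(C2)** If $\Gamma$ is uncolorable, then $\Pr(i\in T,\ T\cap P=\emptyset)\le m^{\gamma-1}$ for every $T\subseteq X$.

**LEMMA 2.** *Let $2\le Y\le m^{O(1)}$. In randomized polynomial time one can construct, with probability $1-o(1)$,*

(i) *a core with $\nu=mY$ and $d=1$;*

(ii) *a core with $\nu=m^KY$ and $d=Y$.*

*Proof.* (i) Let $X=V\times[Y]$. Draw $(a,z)$ uniformly, and put $P=N(a)\times\{z\}$ and $D=\{(a,z)\}$. The tests $A\times[Y]$, $A\in\mathcal A$, clear the negatives with second coordinate $z$. By (F2), $O(\log Y)$ more tests clear the others. This gives (C1). For fixed $T$ and $z$, the vertices $a$ for which the event in (C2) occurs form an independent set. This gives (C2).

(ii) Let $X=V^K\times[Y]$. An *$l$-line* is a set of $m$ tuples in $V^K$ that agree outside coordinate $l$. Call $u$ an *$l$-neighbor* of $a$ if they share an $l$-line and $u_l\in N(a_l)$. Each line is thus a copy of $\Gamma$.

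For every $u\in V^K$ and $l\in[K]$, fix an independent random permutation $\pi_{u,l}$ of $[Y]$. The *$l$-tag* of the object $(u,z)$ is $\pi_{u,l}(z)$.

To sample the core, draw $a\in V^K$ uniformly. For each $l$, draw $k=\lceil m^\gamma\rceil$ independent uniform tags, forming a set $\Omega_l$. Put $D=\{a\}\times[Y]$, and let

$$P=\{(u,z):\text{for some }l,\ u\text{ is an }l\text{-neighbor of }a\text{ and }\pi_{u,l}(z)\in\Omega_l\}.$$

Then $|P|\le Kkm\le m^{1+2\gamma}$, and the suspect is uniform.

For (C1), color $\Gamma$ with the residues modulo its chromatic number. Let $\mathcal B$ consist of $O(\log m)$ subsets of $V$ such that, for each ordered pair of distinct vertices, some member contains the first and not the second. Each $(u,z)\notin P$ is cleared by one of the following tests, described as sets of objects $(u',z')$.

- If $u=a$, require the colors of $u'$ and of $a$ to have the same sum. Changing one coordinate along an edge changes this sum.
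- If $u$ differs from $a$ in two coordinates $l,l'$, require $u'_l\in B$ and $u'_{l'}\in B'$, where $B,B'\in\mathcal B$ exclude $a_l,a_{l'}$, respectively.
- If $u$ differs from $a$ only in coordinate $l$ and $u_l\notin N(a_l)$, require $u'_l\in A\cap B$, where $A\in\mathcal A$ misses $N(a_l)$ and $B\in\mathcal B$ excludes $a_l$.
- If $u$ is an $l$-neighbor of $a$, the object's $l$-tag is outside $\Omega_l$. Require $u'_l\in B$, where $B$ excludes $a_l$, and require the $l$-tag to lie in a set from (F2) that misses $\Omega_l$.

Altogether these are $O((m^\eta+k^2)\log^2m)\le m^{3\gamma}$ tests.

For (C2), we first record a property of the permutations. Assign to each line $L$ a set $G_L$ of at most $m^{-\gamma/2}Y$ tags. Say that $(u,z)$ *conforms* if, for every $l$, its $l$-tag belongs to the set assigned to the $l$-line through $u$. Any $s$ specified objects all conform with probability at most $m^{-\gamma Ks/2}\le m^{-s}$. For $s=6K\nu/m$, the probability that at least $s$ objects conform is therefore at most
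$$\binom\nu s m^{-s}\le\left(\frac{e\nu}{sm}\right)^s\le2^{-s}.$$
There are at most $2^{K\nu/m}$ assignments. Hence, with probability $1-o(1)$, every assignment has fewer than $6K\nu/m$ conforming objects. Assume this.

Now let $\Gamma$ be uncolorable and fix $T$. Let $H(a,l)$ be the set of $l$-tags of the objects $(u,z)\in T$ for which $u$ is an $l$-neighbor of $a$. Call $a$ *open* if $|H(a,l)|\le Y(\log m)/k$ for all $l$. Given a tuple $a$ that is not open, $T$ misses $P$ with probability at most $1/m$.

On each line $L$, choose a maximal independent subset $J_L$ of its open tuples, and call its members *exceptional*. The fraction of tuples that are exceptional is at most $Km^{\eta-1}$. For an $l$-line $L$ put $G_L=\bigcup_{a\in J_L}H(a,l)$. Then $|G_L|\le m^\eta Y(\log m)/k\le m^{-\gamma/2}Y$.

If $u$ is open and not exceptional, it has a neighbor in $J_L$ on each of its $K$ lines. So every $(u,z)\in T$ conforms. The probability in (C2) is consequently at most
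$$1/m+Km^{\eta-1}+6K/m\le m^{\gamma-1}.\qquad∎$$

We can now state the principal theorem.

**THEOREM 1.** *For all $0<\epsilon,\theta<1$ there is $\beta<1$ such that it is hard to distinguish the following two kinds of listed priors with $j=n^{\theta+o(1)}$.*

(a) *Some design of at most $j^\beta$ tests resolves every listed set.*

(b) *For every $v$, every design of $v$ tests has*
$$\mathbb E(\tilde N)\ge n^{1-\epsilon}e^{-cv/j}-1/n. \tag{2}$$

*There is $\theta_0(\epsilon)>0$ such that one may take $\beta=\epsilon$ whenever $\theta\le\theta_0(\epsilon)$.*

*Proof.* We construct an auxiliary distribution, analyze it in Lemmas 3 and 4, and sample the list from it. Begin with any core for which $m^{1+7\gamma}\le\nu\le m^{O(1)}$ and $m$ divides $\nu$. Set

$$M=\lceil m^{3\gamma}\rceil,\quad \kappa=Mm,\quad \rho=\kappa/\nu,\quad r=\lceil m^{5\gamma}\rceil,\quad \Lambda=\log^2m,\quad \xi=(\log m)^{-1/2}.$$

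Choose $r$ independent, uniformly random partitions of $X$ into classes of size $m$. For $U\subseteq X$ put $w(U)=\min\{\rho|U|,\Lambda\}$. A partition is *poor* for $U$ if $U$ meets fewer than $(1-\xi)w(U)/\rho$ of its classes. The next lemma is a form of the usual existence argument for lossless condensers [4].

**LEMMA 3.** *With probability $1-o(1)$, no $U\subseteq X$ has more than $\Lambda$ poor partitions.*

*Proof.* It suffices to consider $1\le s=|U|\le\lceil\Lambda/\rho\rceil$. Indeed, a partition that is poor for a larger set is poor for each of its subsets of size $\lceil\Lambda/\rho\rceil$.

Place the members of $U$ one at a time. Each enters an already occupied class with conditional probability at most $sm/\nu\le2\Lambda/M\le m^{-2\gamma}$. A poor partition requires more than $\xi s$ such collisions.

If $s\ge\log m$, this has probability at most $2^sm^{-2\gamma\xi s}\le e^{-2s}$. If $s<\log m$, even one collision has probability at most $s^2m/\nu\le m^{-\gamma}/r$. In both cases the probability is at most $e^{-\gamma s}/r$. A union bound over sets and over choices of $\lceil\Lambda\rceil$ partitions gives $\sum_{s\ge1}\nu^se^{-\gamma s\Lambda}=o(1)$. ∎

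Fix partitions with this property. Take $h\le m^{O(1)}$ disjoint copies $X_1,\dots,X_h$ of $X$, called *batches*. In each batch $g$, make the following independent choices.

1. Draw $(P_g,D_g)$ and its suspect $i_g$ from the core.
2. Select one of the $r$ partitions uniformly.
3. Make each class of that partition *active* with probability $\rho$, independently.

Let $C$ be the union of all the $P_g$ and all active classes. Put $j=\lceil(1+2\xi)h\kappa\rceil$. Call a draw *regular* if each batch has at most $(1+\xi)M$ active classes. By Chernoff's bound, a draw is regular with probability $1-m^{-\omega(1)}$. A regular draw has $|C|+h\le j$.

Suppose that $\Gamma$ is colorable. Within a batch, combine three designs by (F1): the design of (C1); the $O(rM^2\log m)$ tests given by (F2) for unions of at most $2M$ classes of any one partition; and $O(\log m)$ tests for sets of at most one object. This uses $O(m^{14\gamma}\log^2m)$ tests per batch, and gives the following conclusion.

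**(Y)** *If $\Gamma$ is colorable, one design of at most $hm^{15\gamma}$ tests resolves $C\cup I'$ for every regular draw and every set $I'$ of its suspects.*

For the other case, fix any design; its tests may cut across batches. A suspect is *masked* if it is outside $C$ and every test containing it meets $C$. Let $Z$ count the masked suspects, and put $x=cv/(h\kappa)$.

**LEMMA 4.** *If $\Gamma$ is uncolorable, then $\mathbb E(Z)\ge he^{-x}m^{-o(1)}$, uniformly over designs with $v=O(h\kappa\log m)$.*

*Proof.* We first trim the tests. For any set $T$, let $W(T)=\sum_gw(T\cap X_g)$. A test is *large* if $W(T)\ge\Lambda$, and *small* otherwise. A small test has $W(T)=\rho|T|$, so it has fewer than $\Lambda/\rho$ objects.

Call an object *heavy* if it lies in more than $\Lambda^2$ small tests. There are at most $v/(\rho\Lambda)=o(h\nu)$ heavy objects. For small $T$, let $T'$ be $T$ without its heavy objects. For large $T$, let $T'=T$. Write $W_T=W(T')$. Tests with $T'=\emptyset$ are omitted below.

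Say that $T$ *threatens* $g$ if $i_g\in T'$ and $T'\cap P_g=\emptyset$. By (C2) and the uniformity of $i_g$, this has probability at most

$$\min\{|T'\cap X_g|/\nu,\ m^{\gamma-1}\}\le Mm^\gamma\,w(T'\cap X_g)/\kappa. \tag{3}$$

Let $\lambda_T$ be $\rho$ times the number of classes of the selected partitions that meet $T'$. Call $T$ *deficient* if $\lambda_T<(1-2\xi)W_T$. For this to happen, the batches whose selected partition is poor for $T'\cap X_g$ must contribute more than $\xi W_T$ to $W_T$. Their contribution is a sum of independent terms, each at most $\Lambda$. By Lemma 3, its mean is at most $\Lambda W_T/r\le\xi W_T/2$ and its variance is at most $\Lambda^2W_T/r$. Chebyshev's inequality gives

$$\Pr(T\text{ is deficient})\le\frac{4\Lambda^2}{\xi^2rW_T}. \tag{4}$$

Threats depend only on the core draws, and deficiency depends only on the selected partitions. These are independent. By (3) and (4), the expected number of batches threatened by a deficient test is at most

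$$v\cdot\frac{4\Lambda^2Mm^\gamma}{\xi^2r\kappa}\le h\,m^{-\gamma+o(1)}.$$

Call $g$ *spoiled* if a deficient test threatens it, if $i_g$ is heavy, or if $i_g\in T'$ for a test with $W_T<1/\Lambda$. The last possibility affects at most $v/(\Lambda\kappa)=o(h)$ batches in expectation. Therefore

$$\mathbb E(\text{number of spoiled batches})=o(h). \tag{5}$$

Now condition on the *background*, consisting of the core draws, the suspects, and the selected partitions. Only the activations remain random. Let $\mathcal E$ be the event that every large, nondeficient test meets an active class. It fails with probability at most $ve^{-\Lambda/2}=m^{-\omega(1)}$.

For unspoiled $g$, let $E_g$ be the event that the class of $i_g$ is inactive and that $T'$ meets another, active class for each small $T$ threatening $g$. Since $i_g$ is not heavy, any test that contains it without threatening $g$ meets $P_g$. Thus $i_g$ is masked on $\mathcal E\cap E_g$.

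A small test $T$ threatening an unspoiled $g$ has $\lambda_T-\rho\ge(1-3\xi)W_T$, because $\rho\le\xi/\Lambda$. So $T'$ meets an active class other than that of $i_g$ with probability at least $1-e^{-(1-3\xi)W_T}$. Write $f(y)=-\log(1-e^{-y})$. Harris's inequality yields

$$\Pr(E_g\mid\text{background})\ge\tfrac12e^{-F_g},\qquad F_g=\sum_{T\text{ small}:\ i_g\in T'}f\big((1-3\xi)W_T\big). \tag{6}$$

We define $F_g$ by this formula for all $g$.

Next, $yf(y)\le c$ for $y>0$. To see this, put $q=e^{-y}$, so that $yf(y)=\log q\,\log(1-q)$, which is symmetric about $q=1/2$. Its derivative has the sign of $(1-q)\log(1-q)-q\log q$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so the maximum is at $q=1/2$.

For a small test, the expected number of suspects in $T'$ is $|T'|/\nu=W_T/\kappa$. Hence

$$\mathbb E\sum_gF_g\le\frac{cv}{(1-3\xi)\kappa}=(1+o(1))hx. \tag{7}$$

Choose $g$ uniformly. By (5), it is unspoiled with probability $1-o(1)$. By (7), the mean of $F_g$ conditional on this event is at most $(1+o(1))x$. Jensen's inequality and (6) give

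$$\mathbb E(Z)/h\ge(\tfrac12-o(1))e^{-(1+o(1))x}-m^{-\omega(1)}.$$

Since $x=O(\log m)$, Lemma 4 follows. ∎

It remains to choose the parameters and form the list. Take $\gamma=\epsilon/15$ and the core of Lemma 2(ii). Choose an integer $\varphi\ge0$ such that $\psi=(\varphi+1+3\gamma)/\theta$ satisfies
$$\psi-\varphi\ge K+1\qquad\text{and}\qquad\epsilon\psi>K.$$
Every sufficiently large $\varphi$ works, and $\varphi=0$ works if $\theta\le\theta_0=\epsilon/(K+1)$. Put $h=m^\varphi$ and $Y=\lceil m^{\psi-\varphi-K}\rceil$.

Add disjoint groups of $1,2,4,\dots,2^{\lfloor\log_2j\rfloor}$ further objects. The total is then $n=(1+o(1))h\nu=m^{\psi+o(1)}$, so $j=n^{\theta+o(1)}$.

Draw $n^8$ independent copies of $C$. With probability $1-o(1)$, all draws are regular. Complete each set to size exactly $j$ with the groups indicated by the binary expansion of $j-|C|$. This is the list.

If $\Gamma$ is colorable, (Y) and one test per added group resolve every listed set. So (a) holds for any
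$$\beta>\frac{\varphi+15\gamma}{\varphi+1+3\gamma}.$$
This ratio is less than $1$, and it is less than $\epsilon$ when $\varphi=0$.

Let $\Gamma$ be uncolorable. For $v>5j\log n$ the right side of (2) is negative, so suppose $v\le5j\log n$. Deleting the added objects from the tests and from the population cannot increase $\tilde N$, so we may disregard them. Given $(P_g,D_g)$, the suspect is uniform in $D_g$ and independent of $C$. The expected number of unresolved negatives of $C$ is therefore at least

$$Y\,\mathbb E(Z)\ge nm^{-K-o(1)}e^{-x}\ge n^{1-\epsilon}e^{-cv/j}.$$

Here we used Lemma 4, $x=cv/j+o(\log m)$, and $K<\epsilon\psi$.

For a fixed design, Hoeffding's inequality shows that the average over the $n^8$ draws falls more than $1/n$ below its expectation with probability at most $e^{-2n^4}$. There are at most $2^{n^3}$ designs to consider. Thus (b) holds with probability $1-o(1)$. The construction takes polynomial time, and Lemma 1 completes the proof of Theorem 1. ∎

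If every object in no negative test is afterward tested alone, the expected total number of tests is $v+j+\mathbb E(\tilde N)$. Call this the *two-stage cost*.

**COROLLARY 1.** *Assume NP ≠ RP, let $0<\epsilon<1/2$, and consider listed priors with $j\to\infty$.*

(i) *A design with $\mathbb E(\tilde N)\le1$ and $(1+o(1))(j/c)\log n$ tests can be found in randomized polynomial time. One with at most $(1-2\epsilon)(j/c)\log n$ tests cannot always be so found, even under the promise that $j=n^{\theta+o(1)}$ and that Theorem 1(a) holds.*

(ii) *The minimum two-stage cost can be approximated in randomized polynomial time within a factor $(1+o(1))(\log n)/c$, but not within $(1-\epsilon)(\log n)/c$.*

*Proof.* For a given design, $\mathbb E(\tilde N)$ can be computed exactly from the list. Take $\Delta=\lceil\log_2n\rceil+2$ in (1). By Markov's inequality, at least three quarters of the resulting designs have $\mathbb E(\tilde N)\le1$. Every two-stage cost is at least $j$, so both positive assertions follow.

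The smaller design in (i) would verifiably violate (2), and finding it would distinguish (a) from (b).

For (ii), apply Theorem 1 with both of its parameters equal to $\epsilon/4$. In case (a), the minimum cost is $(1+o(1))j$. In case (b), a design with $v\le(1-3\epsilon/4)(j/c)\log n$ has $\mathbb E(\tilde N)\ge n^{\epsilon/2}-1/n>(j/c)\log n$. Hence every design costs at least $(1-3\epsilon/4)(j/c)\log n$. ∎

## 4. Identification by arbitrary decoders

A decoder that knows the prior may identify $S$ although many negatives are unresolved. In this section the decoder is any function of the outcomes, with no restriction on its running time. We first show what can be achieved without using the prior in the design.

**THEOREM 2.** *Fix $0<\theta,\beta<1$ and $\epsilon>0$, and let $j=n^{\theta+o(1)}$. There is an efficiently samplable random design of at most $(\beta+\epsilon)(j/c)\log j$ tests, independent of the prior, with the following property. Suppose that a prior on sets of size at most $j$ admits a design of at most $j^\beta$ tests and a decoder with error probability $\delta$. Then the random design admits a decoder whose error probability, averaged over the design, is at most $\delta+o(1)$, uniformly in the prior.*

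*Proof.* We locate $S$ approximately by the separation argument of [10], and then correct the estimate, in the spirit of the final phase of the algorithm of [6].

Put $v_0=j^\beta$. The sets identified by the given decoder form a family $\mathcal F$ of at most $2^{v_0}$ sets, of total probability $1-\delta$. Fix $S\in\mathcal F$.

The first part of the design consists of $11j$ tests, with independent incidences of probability $1/(j+1)$. Let $S'\in\mathcal F$ have $|S\setminus S'|\ge v_0$. One test misses $S'$ and meets $S$ with probability at least
$$e^{-1}\big(1-e^{-v_0/(j+1)}\big)\ge v_0/(11j).$$
The same holds with the two sets interchanged. Let $\hat S$ be the first member of $\mathcal F$, in a fixed order, that agrees with these outcomes. Except with probability $2^{v_0}e^{-v_0}=o(1)$, both $S\setminus\hat S$ and $\hat S\setminus S$ have fewer than $v_0$ members. Condition on such an $\hat S$.

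The second part is an independent constant-weight design with
$$Q=\lceil(j+v_0)/\log2\rceil+1,\qquad\Delta=\lceil(\beta+\epsilon/2)\log_2j\rceil.$$
The total number of tests is $(\beta+\epsilon/2+o(1))(j/c)\log j$.

Fix an integer $R$ with $R(1-\beta)>1/\theta$. Using only the second part, output the members of $\hat S$ that lie in no negative test, together with the objects that lie in at least $R$ positive tests missing $\hat S$.

A test is *private* to one of its objects if it contains no other member of $S\cup\hat S$. In each round, independently, an object's test is private with probability at least $1/2$. The probability that some member of $S\triangle\hat S$ has fewer than $R$ private tests is at most $2v_0\Delta^R2^{R-\Delta}=o(1)$. Outside this event, every member of $S\cup\hat S$ is classified correctly.

Any other object is output only if its test meets $S\setminus\hat S$ in at least $R$ rounds. This has probability at most $(\Delta v_0/Q)^R=o(1/n)$. A union bound finishes the proof. ∎

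The coefficient $\beta$ in Theorem 2 is the best that can be efficiently guaranteed.

**THEOREM 3.** *Fix $0<\theta<1$ and $0<\epsilon<\beta<1$. It is hard to distinguish the following two kinds of mixed priors with $j=n^{\theta+o(1)}$.*

(a) *Some design of at most $j^\beta$ tests resolves every set in the support.*

(b) *For every design of at most $(\beta-\epsilon)(j/c)\log j$ tests, every decoder identifies $S$ with probability at most $\epsilon$.*

*It is also hard, given a prior satisfying* (a)*, to find a design violating* (b).

*Proof.* We use the auxiliary distribution of section 3. A large expectation of $Z$ is no longer enough: we need many masked suspects with high probability.

**LEMMA 5.** *In the setting of Lemma 4, suppose that $he^{-x}\ge m^\sigma$ for a fixed $\sigma>0$. Then $\mathbb E(2^{-Z})=o(1)$, uniformly in the design.*

*Proof.* Call $g$ *favorable* if $F_g\le x+(\sigma/2)\log m$. By (7), Markov's inequality, and $x=O(\log m)$, the expected number of favorable batches is $\Omega(h)$. Each $F_g$ depends only on $i_g$, so these events are independent. Also $h\ge m^\sigma$. Together with (5), this shows that, with probability $1-o(1)$, there are $\Omega(h)$ batches that are favorable and unspoiled. For such a background, (6) gives

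$$\sum_{g\text{ unspoiled}}\Pr(E_g\mid\text{background})=\Omega(m^{\sigma/2}). \tag{8}$$

Next we bound the dependence among the $E_g$. Consider a class of any of the partitions in any batch. It meets $T'$ for at most $m\Lambda^2$ small tests, because heavy objects were removed. The union of the class and these sets has at most $m+m\Lambda^3/\rho$ objects. The activation of the class can affect $E_g$ only if $i_g$ lies in this union.

The suspects are independent, and the expected number in the union is at most $m/\nu+\Lambda^3/M\le1$. So there are at least $R=\lceil\log m\rceil$ of them with probability at most $1/R!=m^{-\omega(1)}$. There are only $m^{O(1)}$ classes. Thus, with probability $1-o(1)$ over the background, each activation affects at most $R$ of the events $E_g$.

Fix a background with both properties. For unspoiled $g$, let $\Phi_g$ equal $1/2$ on $E_g$ and $1$ elsewhere. Then $\mathbb E\,\Phi_g^R\le1-\Pr(E_g)/2$, and $2^{-Z}\le\prod_g\Phi_g$ on $\mathcal E$. Finner's inequality and (8) give

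$$\mathbb E(2^{-Z}\mid\text{background})\le m^{-\omega(1)}+\exp\{-\Omega(m^{\sigma/2}/R)\}=o(1).\qquad∎$$

Define $\varphi>0$ by $\varphi/(\varphi+1)=\beta-\epsilon/2$. Choose $\gamma$ so small that, with $\psi=(\varphi+1+3\gamma)/\theta$,

$$\frac{\varphi+15\gamma}{\varphi+1+3\gamma}<\beta,\qquad\frac{\varphi}{\varphi+1+3\gamma}>\beta-\epsilon,\qquad\psi-\varphi>1+7\gamma. \tag{9}$$

This is possible because all three inequalities hold at $\gamma=0$.

Use the core of Lemma 2(i), with $h=\lceil m^\varphi\rceil$ and $Y=\lceil m^{\psi-\varphi-1}\rceil$. Then $\nu\ge m^{1+7\gamma}$, the number of objects is $n=h\nu$, and $j=n^{\theta+o(1)}$. List $n^8$ independent draws of $(C,I)$, where $I$ is the set of suspects outside $C$. With probability $1-o(1)$, all draws are regular.

If $\Gamma$ is colorable, (Y) and the first inequality in (9) give (a).

Now consider any mixed prior and any design. For a listed pair $(C,I)$, let $Z$ be the number of members of $I$ all of whose tests meet $C$. This agrees with the earlier definition. The outcomes do not depend on which of these $Z$ objects are positive. Even a decoder that is told $(C,I)$ therefore succeeds with conditional probability at most $2^{-Z}$. So the list average of $2^{-Z}$ bounds the success probability, and it is computable in polynomial time.

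Let $\Gamma$ be uncolorable and $v\le(\beta-\epsilon)(j/c)\log j$. Then
$$x\le\big((\beta-\epsilon)(\varphi+1+3\gamma)+o(1)\big)\log m.$$
By the second inequality in (9), Lemma 5 applies. Hoeffding's inequality and a union bound over at most $2^{n^3}$ designs show that, with probability $1-o(1)$, every such design has list average of $2^{-Z}$ at most $\epsilon$. This gives (b), and Lemma 1 gives the first assertion.

Finally, a design violating (b) has list average greater than $\epsilon$. An algorithm that finds one, followed by evaluation of this average, would also distinguish the two kinds of graphs. ∎

Table 1 collects the results. Each entry in its last column is attained, to within any fixed relative error, by a design that ignores the prior. None can be improved by a fixed fraction in polynomial time unless NP = RP.

**TABLE 1**

| Objective | Setting | Best efficient guarantee |
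|---|---|---|
| $\mathbb E(\tilde N)\le1$ | listed prior, $j=n^{\theta+o(1)}$, promise of Theorem 1(a) | $(j/c)\log n$ tests |
| two-stage cost | listed prior, $j\to\infty$ | ratio $(\log n)/c$ |
| identification | mixed prior, $j=n^{\theta+o(1)}$, $j^\beta$ tests suffice | $\beta(j/c)\log j$ tests |

## 5. Discussion

We have answered the computational, worst-case form of the closing question of [3], for polynomially many positives and assuming NP ≠ RP. An optimum design can be smaller than the random one by a factor close to $j$. Nevertheless, no efficient procedure can promise to recover even one percent of the tests. In particular, this applies to every polynomial-time rule based on expectations and covariances, since these can be computed from the list.

The results also bear on the designs of [3]. With incidence probability $1/(j+1)$, a random incidence design reaches $\mathbb E(\tilde N)\le1$ with $(1+o(1))ej\log n$ tests, for every prior on $j$-element sets. By Corollary 1, this is within a factor $ec\approx1.31$ of the best guarantee available to any efficient method. Fixing the number of tests per object removes the remaining factor.

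The priors in our reductions are artificial and their lists, although polynomial, are long. The theorems do not limit what can be gained for particular families, such as the stratified priors of [3]. They show that a guarantee of such gains must use more about the prior than the existence of a small design.

Several questions remain. We do not know whether Theorem 1 holds with arbitrarily small $\beta$ for every $\theta$, as Theorem 3 does. Our reductions are randomized, and we have not obtained the conclusions from P ≠ NP alone. Our proofs also need $j$ to grow polynomially with $n$, so they leave open the case of a bounded number of positives, which is the one closest to clone library screening.
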